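# A Short Proof of Logarithmic Regret and Risk for Safe Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Chen, Gangrade and Saligrama (2022), which bounds the regret and the unsafe play of a doubly optimistic KL-UCB strategy. The proof tracks how a single pull changes an arm's empirical divergence. For a suboptimal arm, convexity and Wald's identity then count the pulls without any concentration inequality. For the optimal arm, a one-step drift bound replaces the usual peeling argument. The result is slightly stronger than the original, since the factor $1+\varepsilon$ and the remainder $O(\varepsilon^{-2})$ both disappear.

## 1 Introduction

In a safe bandit problem, arm $k$ has an unknown mean reward $\mu^k$ and an unknown mean risk $\nu^k$. It is *safe* if $\nu^k$ is at most a known level $\alpha$. Writing $\mu^*$ for the best mean reward of a safe arm, a learner who pulls $A_1,\dots,A_T$ is judged by its regret and its number of unsafe pulls,
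$$\mathcal R_T:=\sum_{t\le T}\max(\mu^*-\mu^{A_t},\,\nu^{A_t}-\alpha),\qquad \mathcal U_T:=\sum_{t\le T}\mathbf 1\{\nu^{A_t}>\alpha\}.$$
Chen et al. (2022) introduced this formulation. Their main result, Theorem 1, shows that a strategy that is optimistic about both reward and risk keeps both quantities logarithmic in expectation, with leading constants given by KL divergences. We reprove it, for the same strategy and the same instances, from two observations.

**Counting Pulls by Convexity.** Measure the evidence against an arm by its number of pulls times its empirical divergence from being good enough. By convexity, one pull adds a bounded amount of evidence. By convexity again, the expected evidence is at least the expected number of pulls times the *true* divergence. Outside a few bad rounds, the strategy pulls an arm only while this evidence is below roughly $\log T$. Dividing gives the exact leading constant.

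**Consistency by a One-Step Drift.** A round is bad if a confidence bound of the optimal arm fails. This requires a maximised likelihood ratio to be large. The $s$th sample raises that ratio by a factor of at most $1+1/s$ in conditional mean, and summing these increments shows that bad rounds are rare.

The same two observations recover the gap-independent bound in Theorem 2 of Chen et al. Their Bayesian strategies and their lower bound are not treated here.

### 1.1 Related Work

**The Existing Proof.** The simplest complete proof that we know of is the original one, which adapts the KL-UCB analysis of Garivier and Cappé (2011). It has two parts.

The first part counts the pulls of a suboptimal arm. It re-indexes rounds by sample size, introduces an intermediate mean tuned to $\varepsilon$, and splits the resulting sum at a matching cutoff. It then sums Chernoff bounds over the tail and estimates the result by a Taylor expansion. Lemma 3 below replaces all of these steps.

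The second part imports the self-normalised inequality of Garivier and Cappé (2011, Theorem 10), of which Garivier (2013) gives a compact proof. That proof cuts the sample sizes into geometric slices, builds a separately tuned exponential supermartingale on each, and optimises the slice width. Lemma 4 proves an inequality of the same order using one process and no tuning.

**Shorter Analyses for Standard Bandits.** Lattimore and Szepesvári (2020, Ch. 10) and Honda (2019) avoid peeling by comparing the optimal arm's index with $\mu^*-\varepsilon$ rather than $\mu^*$. The safety threshold cannot be moved in this way, because the algorithm itself uses it. The corresponding argument therefore needs the optimal arm's risk to be strictly below $\alpha$, whereas the theorem allows equality. Chen et al. point out the same obstruction for Bayesian indices.

**Origins of the Ingredients.** Lemma 3 is a convex form of the argument by which Wald (1945) evaluates the expected length of a sequential test. Cappé et al. (2013, §3.1) draw the analogy between KL-UCB and testing, but count pulls through tail probabilities. The same linearity of expected evidence underlies the lower bounds of Garivier et al. (2019).

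For Bernoulli data, the one-step factor in Lemma 4 is the normaliser of the last-step minimax predictor analysed by Takimoto and Warmuth (2000). We bound it by the "be the leader" comparison (see Kalai and Vempala, 2005). Stopping a process of small drift is a standard Lyapunov technique (Kushner, 1967), and integrating Chernoff's bound to control an exponentiated divergence appears, for example, in Honda (2019). The division into good and bad rounds is standard and is used by Chen et al. Our contribution is the proof assembled from these ingredients, which we have not seen elsewhere.

## 2 Definitions and Setup

We keep the notation of Chen et al. There are $K\ge2$ arms and a level $\alpha\in[0,1]$. Arm $k$ has a law $\mathbb P^k$ on $[0,1]^2$ with mean $(\mu^k,\nu^k)$, and its two coordinates may be dependent. In round $t$, the learner chooses $A_t$ using the past and observes a fresh draw $(R_t,S_t)\sim\mathbb P^{A_t}$.

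As in their paper, a safe arm exists and the best safe arm $k^*$ is unique. A star marks quantities belonging to $k^*$. With $\vee$ and $\wedge$ denoting maximum and minimum, the gaps are
$$\Delta^k:=0\vee(\mu^*-\mu^k),\qquad \Gamma^k:=0\vee(\nu^k-\alpha).$$
Let $N_t^k$ count the pulls of $k$ strictly before round $t$. Let $\hat\mu_t^k$ and $\hat\nu_t^k$ be the averages of the rewards and risks from those pulls, set to $0$ if there are none. Then
$$\mathcal R_T=\sum_{k\ne k^*}(\Delta^k\vee\Gamma^k)N_{T+1}^k,\qquad \mathcal U_T=\sum_{k:\Gamma^k>0}N_{T+1}^k.\tag{1}$$

The Bernoulli divergence is $d(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\in[0,\infty]$, with the usual endpoint conventions. Its one-sided versions are $d_<(a\|b):=d(a\|b)\mathbf 1\{a<b\}$ and $d_>(a\|b):=d(a\|b)\mathbf 1\{a>b\}$. We use $\infty\cdot0=0$ and $1/\infty=0$. For $k\neq k^*$, put
$$D_k:=d_<(\mu^k\|\mu^*)\vee d_>(\nu^k\|\alpha)\in(0,\infty].$$

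## 3 Doubly Optimistic Confidence Bounds

Let $\gamma_t:=\log(t\log^3t)$, which is positive and increasing for $t\ge3$. The KL-UCB indices are
$$U_t^k:=\max\{q\in[\hat\mu_t^k,1]:N_t^k\,d(\hat\mu_t^k\|q)\le\gamma_t\},\qquad L_t^k:=\min\{q\in[0,\hat\nu_t^k]:N_t^k\,d(\hat\nu_t^k\|q)\le\gamma_t\}.$$

> **Algorithm 1** (Chen et al., 2022). Pull each arm once. In each round $t>K$, form $\Pi_t:=\{k:L_t^k\le\alpha\}$ and pull an arm of $\Pi_t$ with the largest $U_t^k$.

Ties may be broken arbitrarily, and any arm may be pulled if $\Pi_t$ is empty. The following is proved in §B.1.

**Theorem 1.** *For each $k\ne k^*$ there is a finite constant $c_k$, depending only on $\mu^k,\nu^k,\mu^*,\alpha$, such that for all $T\ge3$, Algorithm 1 satisfies*
$$\mathbb E[N_{T+1}^k]\le\frac{\log T}{D_k}+\xi_k,\qquad \xi_k:=\frac{3\log\log T}{D_k}+c_k(16\log\log T+7).$$
*Consequently,*
$$\mathbb E[\mathcal R_T]\le\sum_{k\ne k^*}\left(\frac{(\Delta^k\vee\Gamma^k)\log T}{D_k}+\xi_k\right),\qquad \mathbb E[\mathcal U_T]\le\sum_{k:\Gamma^k>0}\left(\frac{\log T}{D_k}+\xi_k\right).$$

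Theorem 1 of Chen et al. asserts the last two bounds with $(1+\varepsilon)\log T$ in place of $\log T$, and with $\xi_k=O(\log\log T+\varepsilon^{-2})$ up to instance-dependent constants. It therefore follows for every $\varepsilon>0$. Horizons $T\le2$ are trivial, since $\mathcal R_T,\mathcal U_T\le T$.

The proof gives $c_k$ explicitly. Our coefficient of $\log\log T$ can exceed the original one, but the total remainder has smaller order, since optimising $\varepsilon$ in the original leaves $O((\log T)^{2/3})$. For $\alpha=1$ the strategy is ordinary KL-UCB, for which the bound of Cappé et al. (2013) has a remainder of order $\sqrt{\log T}$.

A different choice of convex function gives a gap-independent bound, proved in §B.2.

**Theorem 2.** *For all $T\ge3$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T]\le\sqrt{KT\gamma_T/2}+2K+32\log\log T+12.$$

## Appendix A: Notation and Proof Strategy

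Since $d(a\|q)$ grows as $q$ moves away from $a$, for $t>K$ and $b\in[0,1]$ we have
$$U_t^k\ge b\iff N_t^k\,d_<(\hat\mu_t^k\|b)\le\gamma_t,\qquad L_t^k\le b\iff N_t^k\,d_>(\hat\nu_t^k\|b)\le\gamma_t.\tag{2}$$
Call a round $t>K$ *good* if $U_t^*\ge\mu^*$ and $L_t^*\le\nu^*$, and *bad* otherwise. Let $B$ be the number of bad rounds up to $T$. We first bound $\mathbb E[B]$, and then bound the pulls of each suboptimal arm in terms of it.

The only tail bound imported is Chernoff's, at a fixed sample size (Hoeffding, 1963, Theorem 1). If $\bar X_s$ is the average of $s$ i.i.d. variables in $[0,1]$ with mean $p\in(0,1)$, then
$$\mathbb P(\bar X_s\ge q)\le e^{-s\,d(q\|p)}\ \text{ for }q\in[p,1],\qquad \mathbb P(\bar X_s\le q)\le e^{-s\,d(q\|p)}\ \text{ for }q\in[0,p].\tag{3}$$

## Appendix B: Proofs for Doubly Optimistic Confidence Bounds

Both theorems follow from two lemmas, which are proved in §B.3 and §B.4. In the first, $(X_t,m,\hat m_t)$ stands for either $(R_t,\mu^k,\hat\mu_t^k)$ or $(S_t,\nu^k,\hat\nu_t^k)$.

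**Lemma 3** (Counting pulls). *Fix any learner and any arm $k$. Let $f:[0,1]\to[0,C]$ be convex, let $\gamma\ge0$, and set $G_t:=N_t^kf(\hat m_t)$. Let $V$ count the rounds $t\le T$ with $A_t=k$ and $G_t>\gamma$. Then*
$$f(m)\,\mathbb E[N_{T+1}^k]\le\gamma+C(1+\mathbb E[V]).$$

**Lemma 4** (Consistency). *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $p$ and running averages $\bar X_s$. For all $\gamma\ge0$ and $n\ge1$,*
$$\mathbb P\big(\exists s\le n:\ s\,d(\bar X_s\|p)>\gamma\big)\le\big(2+(1+2\gamma)\log n\big)e^{-\gamma}.$$

### B.1 Proof of Theorem 1

*Bad rounds.* Regard the observations from $k^*$ as successive terms of an i.i.d. sequence drawn in advance. By (2), if round $t$ is bad, then the event of Lemma 4 with $n=t$ and $\gamma=\gamma_t$ occurs for the rewards or for the risks of $k^*$. For $t\ge3$ we have $\log t\ge1$ and $\gamma_t\le\frac52\log t$, so $2+(1+2\gamma_t)\log t\le8\log^2t$. Hence
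$$\mathbb E[B]\le\sum_{t=3}^T\frac{16}{t\log t}\le\int_2^T\frac{16\,dx}{x\log x}\le16\log\log T+6.\tag{4}$$

*Suboptimal arms.* Suppose $k\ne k^*$ is pulled in a good round $t\le T$. Then $k^*\in\Pi_t$, so $L_t^k\le\alpha$ and $U_t^k\ge U_t^*\ge\mu^*$. By (2),
$$N_t^k\,d_<(\hat\mu_t^k\|\mu^*)\le\gamma_T\quad\text{and}\quad N_t^k\,d_>(\hat\nu_t^k\|\alpha)\le\gamma_T.\tag{5}$$

If $D_k<\infty$, let $f$ be whichever of $d_<(\cdot\|\mu^*)$ and $d_>(\cdot\|\alpha)$ attains the maximum defining $D_k$. It is convex, being a convex function flattened on one side of its minimum. It is bounded by $C=\log\frac1{1-\mu^*}$ or $C=\log\frac1\alpha$ respectively, and this $C$ is finite because $0<D_k<\infty$.

Apply Lemma 3 with $\gamma=\gamma_T$. The initial pull of $k$ has $G_t=0$, so (5) gives $V\le B$. Therefore, with $c_k:=C/D_k$,
$$\mathbb E[N_{T+1}^k]\le\frac{\gamma_T}{D_k}+c_k(1+\mathbb E[B]).\tag{6}$$

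If $D_k=\infty$, then $\mu^k<\mu^*=1$ or $\nu^k>\alpha=0$, and (5) forces $\hat\mu_t^k=1$ or $\hat\nu_t^k=0$ respectively. Lemma 3 with $\gamma=0$ and $f(x)=1-x$ or $f(x)=x$ again gives (6), now with $c_k:=1/\Delta^k$ or $c_k:=1/\Gamma^k$.

Substituting (4) into (6) proves the first claim. The other two follow from (1), since all gaps are at most $1$. ∎

### B.2 Proof of Theorem 2

Fix $k\ne k^*$. Write $g=\Delta^k\vee\Gamma^k$ and $n_k=\mathbb E[N_{T+1}^k]$, and let $B_k$ count the bad rounds up to $T$ in which $k$ is pulled. If $g=\Delta^k$, work with the rewards and put $z(x)=\mu^*-x$. Otherwise work with the risks and put $z(x)=x-\alpha$.

By Pinsker's inequality $d(a\|b)\ge2(a-b)^2$, the corresponding one-sided divergence is at least
$$2(0\vee z(x))^2\ \ge\ 0\vee(4g\,z(x)-2g^2)=:f(x).$$
This $f$ is convex, is at most $4g$, and equals $2g^2$ at the true mean. So (5) and Lemma 3 give
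$$gn_k-2(1+\mathbb E[B_k])\le\frac{\gamma_T}{2g}.$$
The left side is also at most $gn_k$, and hence at most the geometric mean $\sqrt{n_k\gamma_T/2}$ of these two bounds. Sum over $k$, using Cauchy–Schwarz, $\sum_k n_k\le T$, $\sum_k B_k\le B$ and (4). ∎

This implies the bound $\sqrt{28KT\log T}+6K\log\log T+32$ of Chen et al. If $T\le28K\log T$, their bound follows from $\mathcal R_T\le T$. Otherwise their square-root term exceeds ours by at least $4\sqrt{KT\log T}\ge21K\log T\ge2K+32\log\log T$.

### B.3 Proof of Lemma 3

We bound $\mathbb E[G_{T+1}]$ from both sides.

*Upper bound.* The process $G_t$ changes only when $k$ is pulled. Each pull raises it by at most $C$, because with $n=N_t^k$, convexity gives
$$(n+1)\,f\!\left(\frac{n\hat m_t+X_t}{n+1}\right)\le nf(\hat m_t)+f(X_t).$$
Take the last round $t\le T$ with $G_t\le\gamma$, which exists since $G_1=0$. Then $G_{t+1}\le\gamma+C$, and at most $V$ pulls of $k$ follow up to time $T$. Thus $G_{T+1}\le\gamma+C(1+V)$.

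*Lower bound.* Write $N=N_{T+1}^k$ and $\hat m=\hat m_{T+1}$. We may assume $\mathbb E[N]>0$. Given $A_t=k$, the observation $X_t$ has mean $m$, so
$$\mathbb E[N\hat m]=\sum_{t\le T}\mathbb E[\mathbf 1\{A_t=k\}X_t]=m\,\mathbb E[N].$$
In other words, $\hat m$ has mean $m$ under the probability measure with density $N/\mathbb E[N]$. Jensen's inequality under this measure gives
$$\mathbb E[G_{T+1}]=\mathbb E[Nf(\hat m)]\ge f(m)\,\mathbb E[N].\qquad\blacksquare$$

### B.4 Proof of Lemma 4

If $p\in\{0,1\}$, then $\bar X_s=p$ almost surely and there is nothing to prove. Otherwise, set $Y_s:=e^{s\,d(\bar X_s\|p)}$ and, for $q\in[0,1]$,
$$\Lambda_s(q):=\prod_{i\le s}\Big(\frac qp\Big)^{X_i}\Big(\frac{1-q}{1-p}\Big)^{1-X_i}=Y_s\,e^{-s\,d(\bar X_s\|q)},$$
with $0^0=1$ and $Y_0=\Lambda_0=1$. Thus $\Lambda_s(q)\le Y_s$, with equality at $q=\bar X_s$.

*One step.* Let $a=(X_1+\dots+X_{s-1})/s$, so that $a\le\bar X_s\le a+1/s$. Split off the last factor of $Y_s=\Lambda_s(\bar X_s)$ and apply the weighted AM–GM inequality to it:
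$$Y_s=\Lambda_{s-1}(\bar X_s)\Big(\frac{\bar X_s}p\Big)^{X_s}\Big(\frac{1-\bar X_s}{1-p}\Big)^{1-X_s}\le Y_{s-1}\left(X_s\,\frac{a+1/s}{p}+(1-X_s)\,\frac{1-a}{1-p}\right).$$
Since $X_s$ has mean $p$ and is independent of the past,
$$\mathbb E[Y_s\mid X_1,\dots,X_{s-1}]\le(1+1/s)\,Y_{s-1}.\tag{7}$$

*Summing the steps.* Applying (3) on each side of $p$ gives $\mathbb P(Y_s\ge y)\le2/y$. Hence
$$\mathbb E[Y_s\wedge e^\gamma]\le1+\int_1^{e^\gamma}\frac{2\,dy}{y}=1+2\gamma.$$
Let $\tau$ be the first $s$ with $Y_s>e^\gamma$. The event $\{\tau\ge s\}$ is determined by $X_1,\dots,X_{s-1}$, and on it $Y_{s-1}\le e^\gamma$. By (7),
$$e^\gamma\,\mathbb P(\tau\le n)\le\mathbb E[Y_{\tau\wedge n}]=1+\sum_{s=1}^n\mathbb E\big[\mathbf 1\{\tau\ge s\}(Y_s-Y_{s-1})\big]\le1+\sum_{s=1}^n\frac{\mathbb E[Y_{s-1}\wedge e^\gamma]}{s}.$$
The term $s=1$ of the last sum equals $1$, and the remaining terms total at most $(1+2\gamma)\log n$. ∎
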